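# Recovering Clustered Changes in Correlation with Dynamic Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic shrinkage priors are preferred to static ones because changes in financial dependence arrive in clusters. We determine, up to constants, how much this gains. The setting is the dynamic correlation model of Coulson, Matteson and Wells, with coefficient paths and stochastic volatilities both unobserved. Suppose that $s$ changes occur in $K$ crises, which together occupy $m$ of $T$ dates. With its default hyperpriors, the posterior recovers the coefficient paths, and the correlation matrices they imply, with total truncated squared error of order $s\log(em/s)+K\log(eT/K)$. This is the minimax rate. If the persistence is instead fixed at $\phi\in[0,1-1/s]$ and $m\le\sqrt T$, the worst-case error acquires an additional term of exact order $\min\{m,\ s\log T,\ (1-\phi)m\log T\}$. Every static shrinkage prior that gives reasonable mass to nearly constant paths pays this term with $\phi=0$. There are therefore crises that the dynamic prior recovers consistently and that no such static prior does. The gain comes from prior mass near the unit root.

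## 1 Introduction

Bayesian methods for coefficients that change abruptly often place a global–local prior, such as the horseshoe [4], on successive differences [9]. These priors are static, in the sense that the local scales are exchangeable over time. Their theory is well developed. The horseshoe adapts to sparsity in the normal means model [19], and heavy-tailed priors on differences recover a sequence with $s$ changes with total squared error of order $s\log T$ [1, 17].

Dynamic priors make the local scales dependent, so that one large innovation makes its neighbors more plausible. The dynamic shrinkage process (DSP) of Kowal, Matteson and Ruppert [14] does this through an autoregression for the log-variance. Related constructions appear in [13, 16], an extension to graphs in [15], and software in [5].

Coulson, Matteson and Wells [6] combine the DSP with multivariate factor stochastic volatility (MFSV) in a time-varying CAPM, and use the model to follow portfolio correlation through crises. Their contraction theorem concerns the static parameters and is proved conditionally on the latent states. It does not address recovery of the paths. They also show that the tails of a single innovation are of the same order for every persistence $\phi\in(-1,1)$. Their evidence that persistence helps is a simulation [6, Section I.3]. We know of no theorem that separates the DSP from static shrinkage in rate, or that says how much persistence is needed.

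This paper has three contributions.

First, we prove an oracle inequality for the coefficient paths in the model of [6], given returns alone. Each change costs the logarithm of the distance to the next change, in place of $\log T$. The default prior is therefore adaptively minimax for clustered changes.

Second, we find the exact rate when $\phi$ is fixed. A constant persistence such as $0.9$ gives the same rate as $\phi=0$. Consistent recovery of a turbulent crisis requires $(1-\phi)\log T\to0$.

Third, we show that the loss under static shrinkage is caused by exchangeability, so that changing the tails of the local scales cannot remove it.

Rates governed by the code length of a support are familiar for estimators whose penalty is built from that code [12], and our complexity is essentially the Elias code length [8] of the gaps between changes. What is new is that the DSP attains such a rate without having been designed to, while its static counterparts cannot.

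Section 2 describes the model and Section 3 the loss. Section 4 gives the contraction theorem. Section 5 compares static and dynamic shrinkage, and Section 6 concludes. Complete proofs are in the supplement.

## 2 Model for returns

### Terminology and notation

There are $N\ge2$ assets and $T\ge3$ dates. Let $x_t=(1,r_{M,t})^\top$, where $r_{M,t}$ is the excess market return, and let $\theta_{a,t}=(\alpha_{a,t},\beta_{a,t})^\top$. Stacking over assets gives $\theta_t\in\mathbb R^{2N}$. The path $\theta=(\theta_t)_{t\le T}$ consists of $2N$ *scalar paths*, and $\|\theta\|^2=\sum_t|\theta_t|^2$. A path is *bounded* if all its entries lie in $[-B,B]$, where $B>0$ is fixed.

The positive constants $c,C$ may change from line to line. They depend only on $N$, $B$, the true volatility model and the fixed hyperpriors. The symbol $\asymp$ denotes equality up to such constants.

### 2.1 Observation equation

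As in [6],
$$
r_{a,t}=x_t^\top\theta_{a,t}+\epsilon_{a,t},\qquad \epsilon_t=\Lambda F_t+z_t .
$$
Given their log-variances, the market return and the components of $F_t$ and $z_t$ are centered Gaussian, independent of one another and over time. The log-variances are independent stationary Gaussian AR(1) processes. Let $\vartheta$ collect $\Lambda$ and the parameters of the error log-variances.

The data have law $P_0$, with a deterministic path $\theta^0$ and a fixed value $\vartheta^0$. All true autoregressive coefficients lie in $(-1,1)$, and all true log-variance innovations have positive variance.

### 2.2 Prior specification

The path $\theta$, the parameter $\vartheta$ and the market volatility parameters are independent a priori. The prior of $\vartheta$ has a fixed density that is bounded below near $\vartheta^0$, as holds for the prior in [6].

In a *scale-mixture prior*, $\theta_1$ and variances $v_t\in[0,\infty)^{2N}$, $2\le t\le T$, have an arbitrary joint law. Given them, the entries of the increments $\omega_t=\theta_t-\theta_{t-1}$ are independent centered Gaussians with these variances. The prior is *static* if $v_2,\dots,v_T$ are exchangeable. This covers horseshoe, normal–gamma, Student, Laplace and Gaussian spike-and-slab increments, with arbitrary hyperpriors.

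Under the DSP, each scalar path has variances $e^{h_t}$, where
$$
h_1=\mu,\qquad h_t=\mu+\phi(h_{t-1}-\mu)+\eta_t .
$$
The $\eta_t$ are independent over dates and paths, with density $f(y)=(2\pi)^{-1}\operatorname{sech}(y/2)$. This is the initialization used in [6, Section J.5]. The initial state $\theta_1$ is independent of the rest, with a fixed density that is bounded below on compact sets.

The default hyperprior of [6] gives each scalar path of asset $a$ its own $\tau$ and $\phi$, with
$$
\mu=\log(\tau_{a,0}^2\tau^2),\quad \tau_{a,0}\sim C^+(0,T^{-1/2}),\quad \tau\sim C^+(0,1),\quad \tfrac{\phi+1}{2}\sim\mathrm{Beta}(10,2).
$$
We denote this prior by $\Pi^{\rm dyn}$. Any other fixed Beta law gives the same results. The prior $\Pi^\phi$ is identical, except that every persistence is fixed at $\phi$. Thus $\Pi^0$ is the static horseshoe.

### 2.3 Clustered changes

A *change date* of a path $b$ is a date $t$ with $b_t\ne b_{t-1}$. A *segment* is a maximal interval on which one scalar path is constant. Summing over the lengths $\ell$ of all segments of all scalar paths, define
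$$
G(b)=\sum_\ell\log(e\ell),\qquad A(\theta^0)=\inf_{b\text{ bounded}}\big\{\|\theta^0-b\|^2+G(b)\big\}.
$$
The quantity $G(b)$ is at least $\log T$ and at least the number of change dates.

For integers $2\le K\le s\le m\le T$, let $\mathcal C(K,s,m)$ be the class of bounded paths with at most $s$ change dates, all covered by at most $K$ disjoint intervals of total length at most $m$. We call these intervals *crises*. Put
$$
A^*=s\log(em/s)+K\log(eT/K).
$$

### 2.4 Limitations

The number of assets is fixed, and we do not track constants. The results concern the exact posterior and not a particular sampler. The volatility states receive fresh noise every day, so we study the correlation matrix of the returns with these states integrated out.

## 3 Summary of correlation matrices

Let $\sigma_M^2=\operatorname{var}(r_{M,t})$ and $\Sigma=\operatorname{cov}(\epsilon_t)$ under $P_0$. Let $R(\beta)$ be the correlation matrix of $\sigma_M^2\beta\beta^\top+\Sigma$, so that the returns at date $t$ have correlation matrix $R(\beta_t^0)$. The score of [6] is $S(\beta)=1-\det R(\beta)^{1/N}$. The true values $\sigma_M^2$ and $\Sigma$ serve only to convert exposures into correlations. They are not supplied to the posterior.

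The entries of $R$ are bounded and globally Lipschitz in $\beta$. So is $S$, because
$$
\log\det R(\beta)=\log\det\Sigma+\log(1+\sigma_M^2\beta^\top\Sigma^{-1}\beta)-\sum_a\log(\Sigma_{aa}+\sigma_M^2\beta_a^2)
$$
is nonpositive and has bounded gradient. Define
$$
\mathcal L=\sum_t\min\{1,|\theta_t-\theta_t^0|^2\},\qquad \mathcal S=\sum_t\{S(\beta_t)-S(\beta_t^0)\}^2 .
$$
Then
$$
\mathcal S+\sum_t\|R(\beta_t)-R(\beta_t^0)\|_F^2\le C\mathcal L. \tag{1}
$$
We prove upper bounds for the larger loss $\mathcal L$ and lower bounds for the smaller loss $\mathcal S$. The worst-case posterior error of a prior is
$$
\mathcal R(\Pi)=\inf\Big\{y:\ \sup_{\theta^0\in\mathcal C(K,s,m)}E_0\,\Pi(\mathcal S>y\mid\text{data})\le\tfrac14\Big\}.
$$

## 4 Posterior contraction

The argument combines tests with prior mass [11]. A half-Cauchy global scale gives dense paths substantial prior probability, so they cannot be discarded through a sieve. Following an idea of Barron [2], we control the type II error only on average over the prior.

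Let $\mathbf P$ be the joint law of parameters and data under the Bayesian model, with the market returns given their true law. The posterior of $\theta$ does not depend on which law is used for the market returns.

**Proposition 1.** *Let $D\ge C\log T$. Suppose that $\|\theta^0-b\|^2\le D$ for a path $b$ with at most $D$ change dates. There is an event $\mathcal T$, determined by the data, such that $P_0(\mathcal T^c)\le Ce^{-D}$ and, for every scale-mixture prior,*
$$
\mathbf P(\mathcal T,\ \mathcal L>CD)\le Ce^{-cD}.
$$

If the variances allow a complicated path, local medians of the residuals are very unlikely to be as small as they are under $P_0$. Otherwise the path is close to a step function, and a bounded odd statistic detects any large error. The test uses the model errors only through their symmetry, which is why the unknown volatilities cause no loss.

**Proposition 2.** *For every bounded path $b$,*
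$$
\Pi^{\rm dyn}\big(\|\theta-b\|^2\le9G(b)\big)\ge e^{-CG(b)}.
$$
*For $\phi=1-\delta\in[0,1)$, the same event has $\Pi^\phi$-probability at least $e^{-CG_\delta(b)}$, where*
$$
G_\delta(b)=G(b)+\sum_\ell\min(1,\delta\ell)\log T+\sqrt{(\log T)/\delta}.
$$

To produce a segment of length $\ell$, the log-variance must leave zero, stay low for $\ell$ dates, and return. Near the unit root it behaves as a random walk. Such an excursion then has probability polynomial in $\ell$, whatever the value of $T$. The Beta prior charges $O(\log T)$ for reaching the unit root, and this is paid only once.

**Proposition 3.** *For every estimator $(\hat S_t)$, possibly randomized,*
$$
\sup_{\theta^0\in\mathcal C(K,s,m)}P_0\Big(\sum_t\{\hat S_t-S(\beta_t^0)\}^2\ge cA^*\Big)\ge\tfrac13 .
$$

This is the standard lower bound for step functions (compare [10]), applied once inside a crisis and once to the whole sample. The three propositions give our first main result.

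**Theorem 4.** *For every true path $\theta^0$ and every $M>0$,*
$$
E_0\,\Pi^{\rm dyn}\big(\mathcal L>M\,A(\theta^0)\mid\text{data}\big)\le C/M .
$$
*Moreover, $A(\theta^0)\le CA^*$ on $\mathcal C(K,s,m)$. For all $2\le K\le s\le m\le T$,*
$$
\mathcal R(\Pi^{\rm dyn})\asymp s\log(em/s)+K\log(eT/K).
$$

By (1), the contraction bound also holds for the correlation matrices. The prior uses no knowledge of $K$, $s$ or $m$. The first statement is not restricted to step functions, and it covers clusters nested within clusters to any depth.

## 5 Static versus dynamic shrinkage

We next show that priors without enough persistence make clusters too expensive. Call a date *active* if some scalar path has an increment of absolute value at least $(\log T)^{-2}$ there. A DSP is *$\delta$-stable* if its hyperprior for the levels and persistences, otherwise arbitrary, forces $|\phi|\le1-\delta$ for every path.

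**Proposition 5.** *Let $T\ge C$, $T^{-1/10}\le\delta\le1$ and $1\le k\le\sqrt T$. Let $J_1,\dots,J_k$ be intervals of at most $2\log T$ dates, at distance at least $1/\delta$ from one another. Let $\mathcal F$ be the event that at most $T^{3/5}$ dates are active and at least half of the $J_i$ contain an active date. If $\Pi$ is static or is a $\delta$-stable DSP, then $\Pi(\mathcal F)\le T^{-ck}$.*

A low global level makes each active date cost a power of $T$, and a stable process forgets one active date before it reaches the next. A high global level produces too many active dates outside the crisis.

We apply this to priors that do not rule out nearly constant coefficients. For a fixed $C_0$, on which constants may now depend, assume that
$$
\Pi\big(\|\theta-b\|^2\le C_0A^*\big)\ge e^{-C_0A^*}\quad\text{for every bounded constant path }b. \tag{2}
$$
Since $A^*\ge\log T$, polynomially small prior mass suffices. For example, take $\theta_1$ as under the DSP, a half-Cauchy global scale, and local scales from any fixed law with a moment of some positive order. Then (2) holds.

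**Theorem 6.** *Let $2\le K\le s\le m\le\sqrt T$.*

*(a) If $0\le\phi\le1-1/s$, then*
$$
\mathcal R(\Pi^\phi)\asymp A^*+\min\{m,\ s\log T,\ (1-\phi)\,m\log T\}.
$$

*(b) Every static prior satisfying (2) has $\mathcal R(\Pi)\ge c\,[A^*+\min\{m,\ s\log T\}]$.*

*(c) Every $\delta$-stable DSP satisfying (2) has $\mathcal R(\Pi)\ge c\,[A^*+\min\{m,\ s\log T,\ \delta m\log T\}]$.*

Suppose that $K\log T=o(m)$. An error of order $m$ is what results from ignoring everything that happens inside the crises. We therefore say that a prior *recovers the crises* if $\mathcal R(\Pi)=o(m)$. Theorems 4 and 6 give the following picture.

| Prior | Recovers the crises |
|---|---|
| Any prior | only if $s=o(m)$ |
| Default DSP | if and only if $s=o(m)$ |
| Static, satisfying (2) | only if $s=o(m/\log T)$ |
| $\Pi^\phi$ as in (a), when $m/\log T\le s=o(m)$ | if and only if $(1-\phi)\log T\to0$ |

Static shrinkage needs the regimes within a crisis to last much longer than $\log T$ on average. A longer calm history thus makes the same crisis harder to see. The default DSP needs only that the average regime length diverges. It achieves this by moving its posterior toward a unit root.

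**Corollary 7.** *Let $\ell=\lfloor\log T\rfloor$, let $k\to\infty$, and suppose that $4k\ell\le\sqrt T$. There are true paths in $\mathcal C(2,2k,4k\ell)$ for which*
$$
E_0\,\Pi^{\rm dyn}\big(|\phi|\le1-1/\ell\text{ for every scalar path}\mid\text{data}\big)\to0 .
$$

## 6 Conclusion

The default dynamic shrinkage prior recovers clustered changes in market exposure, and the resulting changes in correlation, at the minimax rate under unknown stochastic volatility. Its advantage over the static horseshoe is at most logarithmic, but that factor can decide whether a crisis is recovered at all.

The tail behavior of one innovation does not reveal this advantage. It depends on persistence within $o(1/\log T)$ of a unit root, and it disappears if the prior on $\phi$ is truncated to a fixed compact subset of $(-1,1)$. Sharp constants, a growing number of assets and the coverage of credible bands remain open.

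# Supplementary Material

## A Proofs of the posterior contraction results

### A.1 Definitions and preliminary bounds

**Information bounds.** Let $P_{\theta,\vartheta}$ be the law of the data. For $\vartheta$ near $\vartheta^0$ and any paths $\theta,\theta'$,
$$
\mathrm{KL}(P_{\theta',\vartheta^0}\,\|\,P_{\theta,\vartheta})\le C\|\theta-\theta'\|^2+CT|\vartheta-\vartheta^0|^2. \tag{A.1}
$$
To see this, add the log-variances and latent factors to the data, which can only increase the divergence. By the chain rule, the AR(1) laws contribute at most $CT|\vartheta-\vartheta^0|^2$. Given all the latent variables, the two return laws differ by the mean shifts
$$
x_t^\top(\theta_{a,t}-\theta'_{a,t})+\{(\Lambda-\Lambda^0)F_t\}_a .
$$
All variances and their inverses have bounded moments, and (A.1) follows.

Let $\mathcal K$ be the Kullback–Leibler divergence from $P_0$ to the data marginal of $\mathbf P$. Restrict the prior to $\|\theta-\theta^0\|^2\le A$ and $|\vartheta-\vartheta^0|\le cT^{-1/2}$. Jensen's inequality and (A.1) give
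$$
\Pi(\|\theta-\theta^0\|^2\le A)\ge e^{-A}\quad\Longrightarrow\quad\mathcal K\le C(A+\log T). \tag{A.2}
$$

Let $\mathbf Q$ draw the data from $P_0$ and then the parameters from the posterior. Then $\mathrm{KL}(\mathbf Q\|\mathbf P)=\mathcal K$. By data processing, every event $\mathcal E$ satisfies
$$
\mathbf Q(\mathcal E)\le\frac{\mathcal K+\log2}{\log\{1/\mathbf P(\mathcal E)\}}. \tag{A.3}
$$

**The innovation law.** From [6, Section J.5], $Ee^{u\eta}=\sec(\pi u)$ for $|u|<1/2$. Hence $\operatorname{var}\eta=\pi^2$ and
$$
Ee^{u\eta}\le e^{Cu^2},\qquad |u|\le1/4. \tag{A.4}
$$
Put
$$
\Psi(u)=\min(u^2,|u|),\qquad L_\delta=\log T+\sqrt{(\log T)/\delta}.
$$
We use the elementary bounds $\Psi(u+u')\le2\Psi(u)+2\Psi(u')$, $\Psi(\lambda u)\le\max(\lambda,\lambda^2)\Psi(u)$ for $\lambda\ge0$, and
$$
\Psi(\delta L_\delta)\le4\delta\log T. \tag{A.5}
$$

Let $\xi_1,\dots,\xi_n$ be independent with density $f$. Let $u_j$ be a function of $\xi_1,\dots,\xi_{j-1}$, and suppose that $|u_j|\le U_j$ on a set $\mathcal E$, for constants $U_j$. Then
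$$
\int_{\mathcal E}\prod_jf(\xi_j+u_j)\,d\xi\ \ge\ P(\xi\in\mathcal E)^2\exp\Big\{-\sum_j\Psi(U_j)\Big\}. \tag{A.6}
$$
Indeed, we may truncate $u_j$ at $\pm U_j$. The addition formula for $\cosh$ and the symmetry of $f$ give
$$
\int \frac{f(y)^2}{f(y+u)}\,dy=\cosh(u/2)\le e^{\Psi(u)} .
$$
Now apply Cauchy–Schwarz and integrate out $\xi_n,\dots,\xi_1$ in turn.

**A direction in which the score moves.** The function $S$ is real analytic. It is not constant, because $S<1$ and $S(u,\dots,u)\to1$ as $u\to\infty$. Hence there are $\beta^*\in(-B,B)^N$ and a coordinate vector $\mathbf e$ such that, for all small $u>0$,
$$
|S(\beta^*+u\mathbf e)-S(\beta^*)|\ge cu. \tag{A.7}
$$
The *baseline* is the constant path $\alpha_t=0$, $\beta_t=\beta^*$. To *raise* it on a set of dates is to add $u\mathbf e$ to $\beta_t$ on those dates.

### A.2 Proof of Proposition 1

The adaptive dyadic partition below is in the tradition of [3]. Sign-based multiscale tests appear in [7].

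The loss $\mathcal L$ is at most the sum of the corresponding losses of the individual assets. It therefore suffices to treat one asset, and we drop its index. Put
$$
e_t=r_t-x_t^\top\theta_t^0,\qquad \tilde x_t=x_t/|x_t|,\qquad \tilde e_t=e_t/|x_t| .
$$
For an interval $I$ and $p\in\{1,2\}$, let $\operatorname{med}_p(I)$ be the lower median of the ratios $e_t/x_{t,p}$, $t\in I$. All these quantities are functions of the data.

**Step 1: two bounds under $P_0$.** We claim that for each $\zeta\in(0,1)$ there is $C_\zeta$ with the following properties.

(i) For disjoint intervals $I_i$ and integers $1\le w_i\le|I_i|$,
$$
P_0\Big(|\operatorname{med}_p(I_i)|>C_\zeta\sqrt{w_i/|I_i|}\ \text{ for all }i\Big)\le\zeta^{\sum_iw_i}.
$$

(ii) Call a pair of consecutive dates *poor* if the sum of $\tilde x_t\tilde x_t^\top\mathbf 1\{|\tilde e_t|\le C_\zeta\}$ over the pair has an eigenvalue below $1/C_\zeta$. Any $n$ given disjoint pairs are all poor with probability at most $\zeta^n$.

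Call a date *irregular* if some log-variance is more than $\kappa$ from its mean. Choose one log-variance and one sign at each of $n$ given dates. The signed sum of the deviations is Gaussian with variance at most $Cn$, because the autocovariances are absolutely summable. A union bound over these choices shows that the $n$ dates are all irregular with probability at most $\zeta_\kappa^n$, where $\zeta_\kappa=Ce^{-c\kappa^2}$. Fix $\kappa$ so that $\zeta_\kappa\le(\zeta/4)^4$.

Given the log-variances, the dates are independent. The matrix with columns $\tilde x_t,\tilde x_{t+1}$ has determinant $(r_{M,t+1}-r_{M,t})/(|x_t||x_{t+1}|)$. A pair of regular dates is therefore poor with conditional probability at most $\zeta/2$ when $C_\zeta$ is large. Summing over which pairs contain an irregular date bounds the probability in (ii) by $(2\zeta_\kappa+\zeta/2)^n\le\zeta^n$.

For (i), call an interval *spoiled* if more than a quarter of its dates are irregular. All intervals of a given subfamily are spoiled with probability at most
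$$
\prod_i(2\zeta_\kappa^{1/4})^{|I_i|}\le\prod_i(\zeta/2)^{w_i}.
$$
Now condition on the log-variances, take an unspoiled interval $I$ with weight $w$, and put $y=C_\zeta\sqrt{w/|I|}$. The ratios are independent and symmetric. On regular dates they are Gaussian or Cauchy, with scale in a compact subset of $(0,\infty)$. If $|\operatorname{med}_p(I)|>y$, then at least half of the ratios exceed $y$ or at least half lie below $-y$.

Choose $y_0$ so that a regular ratio exceeds $y_0$ in absolute value with probability at most $(\zeta/4)^4$.

- If $y\ge y_0$, at least $|I|/4$ regular ratios must exceed $y_0$ in absolute value. This has probability at most $(\zeta/2)^{|I|}$.
- If $y<y_0$, a regular ratio exceeds $y$ with probability at most $1/2-c'y$, where $c'>0$ does not depend on $C_\zeta$. Hoeffding's inequality gives the bound $2\exp(-c'^2C_\zeta^2w)$.

Both bounds are at most $(\zeta/2)^w$ when $C_\zeta$ is large. Summing over the spoiled subfamily proves (i).

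**Step 2: skeletons.** A dyadic interval is a set $\{j2^\lambda+1,\dots,(j+1)2^\lambda\}$ with integers $j,\lambda\ge0$. A *skeleton* is an increasing sequence $H_0=\{1\},H_1,\dots,H_{k+1}$ of disjoint dyadic intervals in $[1,T+1]$. Write $n_i=|H_i|$ and $t_i=\max H_i$. For $0\le i\le k$, put
$$
I_i=[t_i,t_{i+1}),\qquad w_i=\max\{0,\ 1+\lfloor\log_2(|I_i|/n_i)\rfloor\}.
$$
The *weight* of the skeleton is $W=\sum_iw_i$. Note that $w_i\le|I_i|$ and $w_i\le1+\log_2T\le D/4$.

Since $n_{i+1}\le|I_i|$, the integers $d_i=\log_2(n_{i+1}/n_i)$ satisfy $d_i\le w_i-1$. Also $\sum_id_i=\log_2n_{k+1}\ge0$. It follows that
$$
k+1\le W,\qquad\sum_i|d_i|\le2W,\qquad\sum_i\log_2\frac{|I_i|}{n_{i+1}}\le\sum_i(w_i-d_i)\le W. \tag{A.8}
$$

Let $q_i=\lceil|I_i|/n_{i+1}\rceil$. The date $t_{i+1}$ is the $q_i$-th multiple of $n_{i+1}$ after $t_i$, so the pairs $(d_i,q_i)$ determine the skeleton. By (A.8), $\prod_i2^{-|d_i|}q_i^{-2}\ge2^{-6W}$. Since $\sum_{d,q}2^{-|d|}q^{-2}<5$ and $k+1\le W$, there are at most $e^{CD}$ skeletons of weight at most $2D$, with $C$ absolute.

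Call an index $i$ with $w_i\ge1$ *quiet* for $p$ if $|\operatorname{med}_p(I_i)|\le C_\zeta\sqrt{w_i/|I_i|}$, and *loud* otherwise. Let $\mathcal T_1$ be the event that, for both values of $p$ and every skeleton of weight at most $2D$, the loud indices have total weight at most $D/4$. By (i),
$$
P_0(\mathcal T_1^c)\le2e^{CD}2^{2D}\zeta^{D/4}\le e^{-D}
$$
once $\zeta$ is small. Fix such a $\zeta$ with $\zeta\le e^{-9}$.

**Step 3: complicated variance paths are rejected.** Work under $\mathbf P$, conditionally on $\theta_1$ and the variances. Fix $p$, and let $v_t$ and $\omega_t$ refer to the scalar path that multiplies $x_{t,p}$.

Call a dyadic interval $H\subset[2,T]$ *heavy* if $|H|\sum_{t\in H}v_t>M_0$, where $M_0$ is chosen below. The inclusion-minimal heavy intervals are disjoint. Together with $\{1\}$ and $\{T+1\}$, they form the skeleton of this path.

Suppose that its weight exceeds $D$, and keep an initial part with weight in $(D,2D]$. On $\mathcal T_1$, the quiet indices $i\ge1$ have total weight at least $D/2$. So some set $\mathcal I$ of quiet indices $i\ge1$, all of the same parity, has weight at least $D/4$.

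Fix a candidate set $\mathcal I$. Condition also on the market returns, the errors, the other scalar path, and the increments outside $\bigcup_{i\in\mathcal I}H_i$. The sums $Z_i=\sum_{t\in H_i}\omega_t$ are independent Gaussians with variances exceeding $M_0/n_i$.

Under $\mathbf P$ we have $e_t=x_t^\top(\theta_t-\theta_t^0)+\epsilon_t$. The interval $I_i$ starts at the last date of $H_i$ and ends before $H_{i+2}$ begins. Medians are translation equivariant, so for $i\in\mathcal I$,
$$
\operatorname{med}_p(I_i)=\text{constant}+\sum_{j\in\mathcal I,\ j\le i}Z_j .
$$
Integrate out the $Z_i$ from last to first, and use $|I_i|/n_i\ge2^{w_i-1}$. All indices of $\mathcal I$ are quiet with probability at most
$$
\prod_{i\in\mathcal I}C_\zeta\sqrt{\frac{w_in_i}{M_0|I_i|}}\le\prod_{i\in\mathcal I}\frac{2C_\zeta}{\sqrt{M_0}}\,2^{-w_i/4}.
$$
Summing over the candidates $\mathcal I$, the conditional probability of $\mathcal T_1$ is at most
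$$
2^{-D/16}\big(1+2C_\zeta M_0^{-1/2}\big)^{2D}\le2^{-D/32}
$$
for a large constant $M_0$, which we now fix.

**Step 4: the remaining paths are nearly step functions.** Suppose that the skeleton has weight at most $D$. Partition $[1,T]$ into cells as follows. Keep each singleton $H_i$, split every other $H_i$ into halves, and split each gap between consecutive $H_i$ into maximal dyadic intervals.

The gap between $H_i$ and $H_{i+1}$ uses at most two intervals of each dyadic length between $\min(n_i,n_{i+1})$ and $|I_i|$, and no others. By (A.8), there are at most $CD$ cells. Every heavy interval contains a minimal one, so each cell is a singleton or is not heavy.

Let $\bar\theta$ be the scalar path frozen at the first date of each cell. The sums of $(\theta_t-\bar\theta_t)^2$ over different cells are independent nonnegative Gaussian quadratic forms, each with mean at most $M_0$. Any such form $Y$ has $Ee^{Y/(4M_0)}\le e^{1/2}$. Hence $\|\theta-\bar\theta\|^2\le CD$, except with probability $e^{-D}$.

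Let $\mathfrak P$ consist of all common refinements of two partitions of this type and the partition given by the change dates of $b$. It has at most $e^{CD}$ members, each with at most $CD$ cells. By Steps 3 and 4, outside a set of $\mathbf P$-probability $Ce^{-cD}$, the event $\mathcal T_1$ implies
$$
\theta-\theta^0=u+\rho,\qquad u\text{ constant on the cells of some }\mathcal P\in\mathfrak P,\qquad\|\rho\|^2\le CD. \tag{A.9}
$$
Here $u=\bar\theta-b$ takes values in $\mathbb R^2$ and depends only on $\theta$ and the variances.

**Step 5: testing step functions.** For a cell $J$, put $\xi_J=\sum_{t\in J}\tilde x_t\tanh\tilde e_t$. Divide $J$ into $\lfloor|J|/2\rfloor$ consecutive pairs. Call $J$ *deficient* if it is a singleton or if more than half of its pairs are poor. Let $\mathcal T_2$ be the event that, for every $\mathcal P\in\mathfrak P$,
$$
\sum_{J\in\mathcal P}|\xi_J|^2/|J|\le CD,\qquad\sum_{J\in\mathcal P\text{ deficient}}|J|\le CD .
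$$

Under $P_0$, given the $x_t$ and $|e_t|$, the signs of the $e_t$ are independent and uniform. So the $\xi_J$ are conditionally independent, with $E\exp\{|\xi_J|^2/(8|J|)\}\le\sqrt2$. By (ii), given non-singleton cells of total length $U$ are all deficient with probability at most $2^{U/2}\zeta^{U/6}\le e^{-U}$. A union bound over $\mathfrak P$ and over sets of cells gives $P_0(\mathcal T_2^c)\le2e^{-D}$, provided the constant in $\mathcal T_2$ is large. Set $\mathcal T=\mathcal T_1\cap\mathcal T_2$.

Return to $\mathbf P$ and assume (A.9). Put $\bar u_t=u_t/\max(1,|u_t|)$ and $\Gamma=\|\bar u\|^2$, so that $\mathcal L\le2\Gamma+CD$. Consider
$$
Z=-\sum_t(\tilde x_t^\top\bar u_t)\tanh(\epsilon_t/|x_t|)=\sum_t(\tilde x_t^\top\bar u_t)\tanh\{\tilde x_t^\top(u_t+\rho_t)-\tilde e_t\}.
$$
Since $\tanh$ is 1-Lipschitz, deleting $\rho$ changes $Z$ by at most $\sqrt\Gamma\,\|\rho\|$. Since it is increasing, then replacing $u_t$ by $\bar u_t$ cannot increase any term. Its derivative is bounded below on $[-C_\zeta-1,C_\zeta+1]$. Therefore, on $\mathcal T_2$,
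$$
\begin{aligned}
Z&\ge c\sum_t(\tilde x_t^\top\bar u_t)^2\mathbf 1\{|\tilde e_t|\le C_\zeta\}-\sum_J\bar u_J^\top\xi_J-\sqrt\Gamma\,\|\rho\|\\
&\ge c_1(\Gamma-CD)-C\sqrt{\Gamma D}
\end{aligned}
$$
for a constant $c_1>0$.

If $\mathcal L$ exceeds a large multiple of $D$, then so does $\Gamma$, and $Z\ge c_1\Gamma/2$. On the other hand, condition on $\theta$, the variances, the $x_t$ and the $|\epsilon_t|$. The first expression for $Z$ is then a sum of independent signs whose squared coefficients total at most $\Gamma$. By Hoeffding's inequality, $Z\ge c_1\Gamma/2$ has conditional probability at most $e^{-c_1^2\Gamma/8}\le e^{-cD}$. ∎

Combining Proposition 1 with (A.3) gives, under its hypotheses and for every scale-mixture prior,
$$
\mathbf Q(\mathcal L>CD)\le C(\mathcal K+1)/D. \tag{A.10}
$$

### A.3 Proof of Proposition 2

**Step 1: a random walk excursion.** Let $X_j=\xi_1+\dots+\xi_j$, where the $\xi_j$ are independent with density $f$. We claim that
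$$
\mathcal E_n=\big\{-C\sqrt{n\log(en)}\le X_j\le1\text{ for all }j\le n,\ \ |X_n|\le1\big\}
$$
has probability at least $cn^{-3/2}$.

The density of $X_n$ is symmetric and log-concave, with variance $\pi^2n$. Hence $P(|X_n|\le1)\ge cn^{-1/2}$. Apply Doob's inequality and (A.4) with $u=\frac14\sqrt{\log(en)/n}$. For large $C'$, the further requirement $\max_j|X_j|\le C'\sqrt{n\log(en)}$ removes at most half of this lower bound.

We now use Spitzer's cyclic shift [18]. Rotate the increments so that they start just after a maximizer of $X_0,\dots,X_{n-1}$. The rotated walk lies in $\mathcal E_n$. Each of the $n$ rotations preserves the law of the increments, which proves the claim.

**Step 2: a bridge for the log-variance.** Fix $\mu$ and $\phi=1-\delta$. Start the recursion at $h_0=y$, and let $n\ge1$ satisfy $\delta n\le4$. We claim that, for any $y'$,
$$
\begin{aligned}
&P\Big(\max_{j\le n}h_j\le\max(y,y')+1,\ |h_n-y'|\le1\Big)\\
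&\qquad\ge\exp\Big\{-C\log(en)-Cn\Psi\Big(\frac{|y'-y|}{n}+\delta|y-\mu|\Big)\Big\}.
\end{aligned}\tag{A.11}
$$
Change variables by $h_j=y+(y'-y)j/n+X_j$. The event in (A.11) contains $\mathcal E_n$. The density of the path is $\prod_jf(\xi_j+u_j)$, where $u_j=(y'-y)/n+\delta(h_{j-1}-\mu)$. On $\mathcal E_n$,
$$
|u_j|\le5|y'-y|/n+\delta|y-\mu|+C\sqrt{\log(en)/n}.
$$
So (A.11) follows from (A.6) and Step 1.

**Step 3: from log-variances to coefficients.** For each scalar path of $b$, we ask that

- $h_t\in[0,1]$ at the first date of each segment other than the first segment;
- $h_t\le-2\log\ell$ at all later dates of a segment of length $\ell$.

Given such log-variances, proceed through the segments in order. Suppose that the previous value of $\theta$ is within 3 of $b$. The first value in a segment of length $\ell$ is then within $\ell^{-1/2}$ of $b$ with probability at least $c\ell^{-1/2}$. For the first segments, the density of $\theta_1$ gives the same bound.

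The remaining increments of the segment have total variance at most $1/\ell$. By Kolmogorov's inequality, their partial sums stay within $2\ell^{-1/2}$ of zero with probability at least $3/4$. The segment then contributes at most 9 to $\|\theta-b\|^2$.

Thus $\|\theta-b\|^2\le9G(b)$ with conditional probability at least $e^{-CG(b)}$. It remains to bound the probability of the required log-variances. Below, the *cost* of an event is minus the logarithm of its conditional probability.

**Step 4: the default prior.** Each $\mu$ equals $-\log T$ plus two variables with density $f$, one of which is shared within the asset. Placing all the levels in $[-L-1,-L]$, where $L\ge0$, therefore costs at most $C(L+\log T)$. Take $L=0$, and also require $\delta\le1/T$ for every path. The total cost is at most $C\log T$. Given the hyperparameters, the log-variance paths are independent.

In a segment of length $\ell$, make three moves, omitting those for which there is no date:

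1. Take one step to a value $y\in[-2\log\ell-2,\,-2\log\ell-1]$.
2. Use (A.11) with $n=\ell-2$ and $y'=y$.
3. Take one step into $[0,1]$, at the first date of the next segment.

A single step from $h$ into a unit interval containing $h'$ costs at most $C(1+|h-h'|+\delta|h-\mu|)$. Here $\delta|h-\mu|\le C(\log T)/T$, so moves 1 and 3 cost at most $C\log(e\ell)$. Move 2 costs at most
$$
C\log(e\ell)+C(\log T)^2/T\le C\log(e\ell).
$$
Summing over segments proves the first assertion.

**Step 5: fixed persistence.** Take $L=C_2L_\delta$ with $C_2$ large, at cost $CL_\delta$. All the levels used in the three moves lie within $CL_\delta$ of $\mu$. Since $\delta L_\delta\le1+2\delta\log T$, moves 1 and 3 cost at most $C\{\log(e\ell)+\delta\log T\}$. The very first step starts at $\mu$ and costs an additional $CL_\delta$.

If $\delta n\le4$, then by (A.11) and (A.5), move 2 costs at most $C\{\log(e\ell)+\delta n\log T\}$.

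If $\delta n>4$, put $n_1=\lceil1/\delta\rceil\le n/2$ and replace move 2 by three stages. First bridge from $y$ to $\mu$ in $n_1$ steps. Then stay within $|\mu|/2$ of $\mu$ for $n-2n_1$ steps. Finally bridge back to $y$ in $n_1$ steps. Each bridge costs at most $C\log T$, by (A.11) and (A.5).

The middle stage starts within 1 of $\mu$. By (A.4), at each of its dates,
$$
P(|h_t-\mu|>z)\le C\exp\{-c\min(z,\delta z^2)\}.
$$
For large $C_2$, a union bound shows that this stage succeeds with probability at least $1/2$. Also $\mu/2\le y$, so $h_t\le y+1$ throughout the three stages.

In both cases the segment costs at most $C\{\log(e\ell)+\min(1,\delta\ell)\log T\}$. Summing proves the second assertion. ∎

### A.4 Proof of Proposition 3

Let $(k,n)$ be either $(s,m)$ or $(K,T)$. Within the last $n$ dates, take $j=\lfloor k/2\rfloor$ disjoint blocks of length $n'=\lfloor n/j\rfloor\ge2$. Each block contains $q=\lfloor n'/\ell\rfloor\ge2$ disjoint slots of length $\ell=\lfloor\log_2n'\rfloor$. We have $\log q\ge c\ell$ and $j\ell\ge ck\log(en/k)$.

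Choose one slot in each block, independently and uniformly, and raise the baseline by $u$ on the chosen slots. The resulting path lies in $\mathcal C(K,s,m)$. In the first case it has one crisis of length $m$. In the second it has at most $K$ crises of length one.

In each block, decode the slot whose score path is nearest to $\hat S$. By (A.7), a wrong decoding entails a squared error of at least $cu^2\ell$ on that block.

Given the other slots, (A.1) bounds the mutual information between this slot and the data by $Cu^2\log q$. By Fano's inequality, the success probability $\pi_0$ satisfies
$$
\mathrm{KL}\{\mathrm{Ber}(\pi_0)\,\|\,\mathrm{Ber}(1/q)\}\le Cu^2\log q .
$$
For $\pi_0\ge0.6$, the left side is at least $c\log q$, uniformly in $q\ge2$. So $\pi_0\le0.6$ for a small fixed $u$.

The expected fraction of wrong blocks is therefore at least $0.4$, and this fraction is at least $0.1$ with probability at least $1/3$. On that event the loss is at least $ck\log(en/k)$. Take the larger of the two bounds. ∎

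### A.5 Proof of Theorem 4

Write $A=A(\theta^0)$, and choose a bounded $b$ with $\|\theta^0-b\|^2+G(b)\le2A$. Proposition 2 and (A.2) give $\mathcal K\le CA$. For large $M$, apply (A.10) with $D$ a constant multiple of $MA$. For bounded $M$ the assertion is trivial.

Now let $\theta^0\in\mathcal C(K,s,m)$. In each scalar path, at most $s$ segments lie between two change dates of the same crisis, and their total length is at most $m$. There are at most $K+1$ other segments. The logarithm is concave, and $k\log(en/k)$ increases for $k\le n$. Hence $A(\theta^0)\le G(\theta^0)\le CA^*$.

With (1), this gives $\mathcal R(\Pi^{\rm dyn})\le CA^*$. A posterior draw is a randomized estimator, so Proposition 3 gives
$$
\mathcal R(\Pi)\ge cA^*\quad\text{for every prior }\Pi. \tag{A.12}
$$
This completes the proof. ∎

## B Proofs for static and fixed-persistence priors

### B.1 Proof of Proposition 5

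**Static priors.** Given that $n\le T^{3/5}$ dates are active, they form a uniform subset of $\{2,\dots,T\}$. Any $j$ given dates are then all active with probability at most $\{n/(T-1)\}^j$. A union bound gives, for large $T$,
$$
\Pi(\mathcal F)\le2^k\Big(\frac{2T^{3/5}\log T}{T-1}\Big)^{k/2}\le T^{-k/8}.
$$

**Stable priors.** On $\mathcal F$, some scalar path is active in at least $k'=\lceil k/(4N)\rceil$ of the intervals and on at most $T^{3/5}$ dates. Fix this path and condition on its $(\mu,\phi)$. Put
$$
\gamma=1-|\phi|\ge\delta,\qquad X_t=h_t-\mu,\qquad c_3=1/320 .
$$
Write $\omega_t=e^{h_t/2}g_t$, with $g_t$ independent standard Gaussians.

*Case 1: $\mu\le-c_3L_\gamma$.* Fix dates $t_1<\dots<t_{k'}$ in distinct intervals, and write $\sum_iX_{t_i}=\sum_ja_j\eta_j$. The dates are at least $1/\gamma$ apart, so $|a_j|\le(1-e^{-1})^{-1}\le2$. Also $\sum_j|a_j|\le k'/\gamma$.

For $0<u\le1/8$, Markov's inequality, the bound $E|g_t|^{2u}\le1$ and (A.4) give
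$$
\begin{aligned}
\Pi\big(|\omega_{t_i}|\ge(\log T)^{-2}\text{ for all }i\big)
&\le(\log T)^{4uk'}E\prod_ie^{uh_{t_i}}\\
&\le\big\{(\log T)\,e^{-uc_3L_\gamma+Cu^2/\gamma}\big\}^{k'}.
\end{aligned}
$$
Take $u=c_4\min(1,\sqrt{\gamma\log T})$. Then $uL_\gamma\ge c_4\log T$ and $u^2/\gamma\le c_4^2\log T$. For small $c_4$ and large $T$, the bound is at most $T^{-ck'}$. There are at most $2^k(2\log T)^{k'}$ choices of dates, so the total is at most $T^{-ck}$ after decreasing $c$.

*Case 2: $\mu>-c_3L_\gamma$.* Divide the dates $2,\dots,T$ into blocks of length $n=\lceil4(\log T)/\gamma\rceil$. There are at least $T^{17/20}$ complete blocks. At the last date $t$ of a block,
$$
X_t=\phi^nX_{t-n}+Y,\qquad Y=\sum_{i=0}^{n-1}\phi^i\eta_{t-i}.
$$
Except with probability $CTe^{-T/2}$, all the $|\eta_j|$ are at most $T$. In that case $|\phi^nX_{t-n}|\le T^{-4}T^2\le1$ for every block.

The event $\{Y\ge0\}$ has probability $1/2$. Shift each of the last $\lceil1/\gamma\rceil$ innovations by $4c_3\gamma L_\gamma$, in the direction that increases $Y$. This raises $Y$ by at least $2c_3L_\gamma\ge c_3L_\gamma+1$. By (A.6) and (A.5),
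$$
P(Y\ge c_3L_\gamma+1)\ge\tfrac14\exp\{-(2/\gamma)\Psi(4c_3\gamma L_\gamma)\}\ge\tfrac14T^{-32c_3}=\tfrac14T^{-1/10}.
$$

The events $\{Y\ge c_3L_\gamma+1,\ |g_t|\ge1\}$ are independent across blocks. Outside the exceptional event, each of them makes $t$ active. Their number is binomial with mean at least $cT^{3/4}$. By Chernoff's bound, the probability of at most $T^{3/5}$ active dates is at most
$$
e^{-cT^{3/4}}+CTe^{-T/2}\le T^{-k}.
$$

Both bounds are uniform in $(\mu,\phi)$. Integrating over the hyperprior and summing over the $2N$ paths completes the proof. ∎

### B.2 Proof of Theorem 6

**Upper bound in (a).** Put $\delta=1-\phi\ge1/s$. Then $\sqrt{(\log T)/\delta}\le s+\log T\le CA^*$. Also $K\log T\le CA^*$, because $K\le\sqrt T$. Classifying the segments as in Section A.5 gives
$$
G_\delta(\theta^0)\le C\{A^*+\min(s,\delta m)\log T\}.
$$
Alternatively, obtain $b$ by replacing $\theta^0$ throughout each crisis by its value at the end of that crisis. This path has at most $K$ change dates, so $G_\delta(b)\le CA^*$. Moreover, $\|b-\theta^0\|^2\le Cm$.

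Apply Proposition 2, (A.2), (A.10) and (1) with the better of these two choices. Proposition 2 also shows that $\Pi^\phi$ satisfies (2), so the lower bound in (a) follows from (c).

**Lower bounds (b) and (c).** Take $\delta=1$ in the static case, and put
$$
\Delta=\min\{m,\ s\log T,\ \delta m\log T\}.
$$
By (A.12), we may assume that $\Delta>C_1A^*$, where $C_1$ is a large constant chosen last. Since $\Delta\le\sqrt T$ and $A^*\ge\log T$, this makes $T$ as large as we need. It also gives $m/s\le T^{1/C_1}$ and $\delta m\log T\ge s$, so that $\delta\ge T^{-1/10}$.

Let $\ell=\lfloor\log T\rfloor$ and $k=\lfloor\Delta/(8\log T)\rfloor$. Take intervals $J_1,\dots,J_k$ of length $2\ell$, each followed by a gap of $\lceil1/\delta\rceil$ dates. Together with their gaps, they occupy at most $m$ consecutive dates.

Let $\theta^0$ be the baseline raised by a small constant $u$ on the second half of each $J_i$. Since $2k\le s$, this path belongs to $\mathcal C(K,s,m)$. Its squared distance from the baseline is $u^2k\ell$, so (2) and (A.2) give
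$$
\mathcal K+1\le C(u^2+1/C_1)\Delta. \tag{B.1}
$$
By (A.10), there is a constant $C_3$ with $\mathbf Q(\mathcal L>C_3\Delta)\le1/4$.

We claim that, for a small constant $c_5$,
$$
\{\mathcal L\le C_3\Delta,\ \mathcal S\le c_5u^2k\ell\}\subset\mathcal F. \tag{B.2}
$$
If an active date $t$ is not a true change date, then $\theta$ is at distance at least $\frac12(\log T)^{-2}$ from $\theta^0$ at date $t$ or $t-1$. The number of active dates is therefore at most
$$
2k+8C_3\Delta(\log T)^4\le T^{3/5}.
$$
If $J_i$ contains no active date, then $S(\beta_t)$ varies by at most $C/\log T$ on $J_i$. By (A.7), the true scores on its two halves differ by at least $cu$. For large $T$, such an interval contributes at least $cu^2\ell$ to $\mathcal S$. When $c_5$ is small, at most half of the intervals can be of this kind. This proves (B.2).

Proposition 5, (A.3) and (B.1) now give
$$
\mathbf Q(\mathcal F)\le C(u^2+1/C_1)\le1/4,
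$$
on choosing first $u$ small and then $C_1$ large. Hence $\mathbf Q(\mathcal S>c_5u^2k\ell)\ge1/2$. Since $k\ell\ge c\Delta$, we obtain $\mathcal R(\Pi)\ge c\Delta$. Together with (A.12), this proves (b) and (c). ∎

### B.3 Proof of Corollary 7

Use the path of Section B.2, with the given $k$ and with $\delta=1/\ell$. It lies in $\mathcal C(2,2k,4k\ell)$, and
$$
A(\theta^0)\le C(k\log\ell+\log T)=o(k\ell).
$$
By Theorem 4 and (1), both $\mathcal L$ and $\mathcal S$ are $o(k\ell)$ in $\mathbf Q$-probability. The argument for (B.2) then shows that $\mathbf Q(\mathcal F)\to1$.

Let $\mathcal G$ be the event that every path has $|\phi|\le1-1/\ell$. Conditionally on $\mathcal G$, the prior is a $\delta$-stable DSP. Proposition 5 gives $\Pi^{\rm dyn}(\mathcal F\cap\mathcal G)\le T^{-ck}$. Since $\mathcal K\le CA(\theta^0)=o(k\log T)$, (A.3) yields $\mathbf Q(\mathcal F\cap\mathcal G)\to0$. Hence $\mathbf Q(\mathcal G)\to0$. ∎

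## References

[1] S. Banerjee. Horseshoe shrinkage methods for Bayesian fusion estimation. *Computational Statistics & Data Analysis* 174, 2022. arXiv:2102.07378.

[2] A. R. Barron. The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois, 1988.

[3] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* 73, 1967.

[4] C. M. Carvalho, N. G. Polson and J. G. Scott. The horseshoe estimator for sparse signals. *Biometrika* 97, 2010.

[5] J. B. Cho, D. R. Kowal, H. Wu, D. S. Matteson and T. L. J. Schafer. dsp: An R package for Bayesian time series modeling with the dynamic shrinkage process. arXiv:2611.07096, 2026.

[6] D. A. Coulson, D. S. Matteson and M. T. Wells. Modeling dynamic correlation matrices with shrinkage priors. arXiv:2605.06818, 2026.

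[7] L. Dümbgen and R. B. Johns. Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics* 13, 2004.

[8] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* 21, 1975.

[9] J. R. Faulkner and V. N. Minin. Locally adaptive smoothing with Markov random fields and shrinkage priors. *Bayesian Analysis* 13, 2018.

[10] C. Gao, F. Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Annals of Statistics* 48, 2020.

[11] S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* 35, 2007.

[12] J. Huang, T. Zhang and D. Metaxas. Learning with structured sparsity. *Journal of Machine Learning Research* 12, 2011.

[13] P. Knaus and S. Frühwirth-Schnatter. The dynamic triple gamma prior as a shrinkage process prior for time-varying parameter models. Preprint, 2023.

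[14] D. R. Kowal, D. S. Matteson and D. Ruppert. Dynamic shrinkage processes. *Journal of the Royal Statistical Society, Series B* 81, 781–804, 2019.

[15] A. Mascaretti and D. R. Kowal. Graph-dependent shrinkage priors for Bayesian trend filtering. arXiv:2608.23802, 2026.

[16] V. Ročková and K. McAlinn. Dynamic variable selection with spike-and-slab process priors. *Bayesian Analysis* 16, 2021.

[17] Q. Song and G. Cheng. Bayesian fusion estimation via t shrinkage. *Sankhyā A* 82, 2020.

[18] F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 1956.

[19] S. van der Pas, B. Szabó and A. van der Vaart. Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics* 11, 2017.
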